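# Sharp limits on subgroup-wise unbiased estimation in two-stage adaptive enrichment designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive enrichment trials often carry several subpopulations into their second stage, and an estimate is then needed for each of them and for their union. A closed-form method corrects each subpopulation for selection separately and averages the results. Li, Stallard, Glimm and Kimani recently stated that the separate estimators are uniformly minimum variance conditionally unbiased estimators (UMVCUEs). We show that in general they are not, and we determine how far the method can be improved when outcomes are normal with known variance. Let $r$ be the ratio of the stage 1 to the stage 2 sample size in the selected population. For a subpopulation with share $w<1$ of that population, the worst-case variance relative to the true UMVCUE is exactly $(1+r)/(1+rw)$ under their partition condition. It is $1+r$ over convex selection regions and infinite over monotone ones. The average over $d$ selected subpopulations can be worse than discarding stage 1 if and only if $d\ge3$. For fixed $r$ and selections of probability at least one half, its worst-case variance relative to the stage 2 mean has order $d^{1/2}$ over monotone regions, $d^{3/4}$ over convex regions, and $d$ over all regions to which the method applies. Under the partition condition, the true UMVCUEs apply one common correction to all selected subpopulations.

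*Key words*: Adaptive enrichment design; Gaussian surface area; Point estimation; Rao–Blackwellisation; Subgroup analysis; Subpopulation selection.

## 1 Introduction

When patients are expected to differ in their response to a treatment, an adaptive enrichment design uses interim data to decide which subpopulations continue to be recruited. The same data enter the final analysis, so the maximum likelihood estimator (MLE) is biased given the decision. Following Cohen and Sackrowitz (1989), the usual remedy is to Rao–Blackwellise the unbiased stage 2 mean.

When several subpopulations continue, this can be done for one of them at a time, holding the stage 1 means of the others fixed. Such estimators and their prevalence-weighted averages appear for particular rules in Kimani et al. (2015, 2018). The most general treatment we know is that of Li et al. (2026a). Their Theorem 1 gives the UMVCUE for the whole selected population under a class $\mathcal D$ of rules, closely related to the class of Li et al. (2026b). Their Theorem 2 and Corollary 3 state that the one-at-a-time estimator is the UMVCUE for a part of the selected population. For rules outside $\mathcal D$ they suggest combining these estimators, while noting that the combination need not have minimum variance.

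The one-at-a-time estimator is unbiased, but it ignores the stage 2 data of the other selected subpopulations. Selection couples the subpopulations, so those data are informative. It is known that extra conditioning costs information (Fithian et al., 2014; Neufeld et al., 2026), and Bowden and Glimm (2014) distinguish unbiasedness from minimum variance in multi-stage trials. We are not aware of earlier worst-case bounds on the loss of the subgroup-wise method.

In this work we give such bounds, with matching examples, in the normal model with known variance. We identify exactly when the one-at-a-time estimator is optimal and find its largest possible loss. We then show that averaging can compound the loss. Every term improves on its own stage 2 mean, yet the average can be worse than the overall stage 2 mean by a factor that grows with the number of subpopulations. For convex regions the order of this factor comes from the Gaussian surface area bound of Ball (1993) and an asymmetric version of the random polytopes of Nazarov (2003). Theorem 1 of Li et al. (2026a) is unaffected by our results.

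## 2 Problem Definition

### 2.1 Setting and notation

We use the model of Li et al. (2026a). There are disjoint subpopulations indexed by $\mathcal K=\{1,\dots,k\}$, with known prevalences $p_m>0$ and unknown effects $\boldsymbol\Delta\in\mathbb R^k$. The two stages recruit $n_1$ and $n_2$ patients, and outcomes are normal with known variance $\sigma^2$. A measurable rule $D$ maps the stage 1 mean differences to a subset of $\mathcal K$.

Fix an outcome $\mathcal E$ of positive probability, with $d=|\mathcal E|\ge2$ and prevalence $p_{\mathcal E}$. Put
$$
w_m=\frac{p_m}{p_{\mathcal E}},\qquad r=\frac{n_1p_{\mathcal E}}{n_2},\qquad \theta=\frac r{1+r},\qquad v^2=\frac{4\sigma^2}{n_2}.
$$
Before conditioning, the stage-wise mean differences are independent, with
$$
X_{m,1}\sim N\Big(\Delta_m,\frac{v^2}{rw_m}\Big)\quad(m\in\mathcal K),\qquad X_{m,2}\sim N\Big(\Delta_m,\frac{v^2}{w_m}\Big)\quad(m\in\mathcal E).
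$$
For $m\in\mathcal E$ the MLE is $X_m=\theta X_{m,1}+(1-\theta)X_{m,2}$. A subscript $\mathcal E$ denotes an average over $\mathcal E$ with weights $w_m$, as in $\Delta_{\mathcal E}$, $X_{\mathcal E,j}$ and $X_{\mathcal E}$. Thus $v^2$ is the variance of $X_{\mathcal E,2}$, the estimator that discards stage 1. We write $W=(X_{m,1})_{m\notin\mathcal E}$.

Throughout, $\Pr$, $\mathbb E$ and $\operatorname{Var}$ are conditional on $D=\mathcal E$. Their unconditional versions carry a subscript $0$.

### 2.2 Classes of selection rules

For fixed $W$, the *selection region* is the set of vectors $(X_{m,1})_{m\in\mathcal E}$ that give $D=\mathcal E$. We classify rules by the shape of these regions.

- **Class $\mathcal D$.** Each region is $\{L<X_{\mathcal E,1}<U\}$, where $L$ and $U$ may depend on $W$. This is the partition condition of Li et al. (2026a). The basic example is the *threshold rule* $X_{\mathcal E,1}>\Delta_*$.
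- **Class $\mathcal M$.** Each region is monotone: raising a coordinate never leads out of it. An example is the requirement that at least half of the subpopulations look promising.
- **Class $\mathcal C$.** Each region is convex. An example is the threshold rule combined with an upper limit on a chi-squared heterogeneity statistic.
- **Class $\mathcal G$.** Each region meets every line parallel to a coordinate axis in an interval, possibly empty.

Class $\mathcal G$ contains the other three and is the range of application of the subgroup-wise method. Any region defines a rule, by selecting $\mathcal E$ inside it and stopping otherwise.

### 2.3 Definition of the estimators

The mean of a standard normal variable truncated to $(\alpha,\beta)$ is
$$
M(\alpha,\beta)=\frac{\phi(\alpha)-\phi(\beta)}{\Phi(\beta)-\Phi(\alpha)}.
$$
For $D\in\mathcal G$, let $(L_m,U_m)$ be the interval to which selection confines $X_{m,1}$ when all other stage 1 means are fixed. The estimator in Corollary 3 of Li et al. (2026a) is
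$$
T_m=\mathbb E[X_{m,2}\mid X_m,(X_{i,1})_{i\ne m}]=X_m-v\sqrt{\theta/w_m}\;M(\alpha_m,\beta_m),\tag{1}
$$
where $(\alpha_m,\beta_m)=v^{-1}\sqrt{r(1+r)w_m}\,(L_m-X_m,\;U_m-X_m)$. We compare it with
$$
T_m^*=\mathbb E[X_{m,2}\mid (X_i)_{i\in\mathcal E},W].
$$
The corresponding estimators of $\Delta_{\mathcal E}$ are $T_{\mathcal E}=\sum_{m\in\mathcal E}w_mT_m$ and $T^*_{\mathcal E}=\sum_{m\in\mathcal E}w_mT^*_m$. All four are conditionally unbiased.

## 3 Methodology

We outline each proof here and give the details in the Appendix.

### 3.1 The UMVCUE for an individual subpopulation

Part (i) below is standard, since selection preserves exponential families (Fithian et al., 2014; Tian and Taylor, 2018). It supplies the benchmark for our bounds.

**Theorem 1.** *Let $m\in\mathcal E$.*

*(i) For every rule, $T_m^*$ and $T_{\mathcal E}^*$ are the UMVCUEs of $\Delta_m$ and $\Delta_{\mathcal E}$.*

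*(ii) For $D\in\mathcal D$,*
$$
T_m^*=X_m-v\sqrt\theta\;M\Big(\frac{\sqrt{r(1+r)}}{v}(L-X_{\mathcal E}),\ \frac{\sqrt{r(1+r)}}{v}(U-X_{\mathcal E})\Big).\tag{2}
$$

*(iii) For $D\in\mathcal G$, $T_m$ is the UMVCUE if and only if, for almost every $W$, the selection region equals, up to a null set, the product of an interval for $X_{m,1}$ and a set for the other coordinates.*

*Proof.* The statistic $((X_i)_{i\in\mathcal E},W)$ is complete and sufficient. The estimator $T_m$ is a function of it only when $L_m$ and $U_m$ do not vary with the other selected subpopulations. See Appendix A.1. ∎

The correction in (2) does not depend on $m$. It is the correction that Theorem 1 of Li et al. (2026a) applies to $X_{\mathcal E}$. By part (iii), the minimum variance claim in their Corollary 3, and hence in their Theorem 2, fails already for the threshold rule. It would hold if the stage 2 data of the other subpopulations were unavailable.

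**Theorem 2.** *Fix $d\ge2$, the prevalences, $r$ and $m\in\mathcal E$. Taking suprema over $\boldsymbol\Delta$ and over the rules in each class,*
$$
\sup\frac{\operatorname{Var}(T_m)}{\operatorname{Var}(T_m^*)}=
\begin{cases}
(1+r)/(1+rw_m)&\text{for }\mathcal D,\\
1+r&\text{for }\mathcal C,\\
\infty&\text{for }\mathcal M\text{ and }\mathcal G.
\end{cases}
$$
*The first value is approached by any fixed threshold rule as $\Delta_{\mathcal E}\to-\infty$.*

*Proof.* There are three steps, carried out in Appendix A.2.

1. For convex regions, both variances lie between that of the MLE without selection and that of the stage 2 mean.
2. In class $\mathcal D$, both are determined by one estimation error function, evaluated at two noise levels. We show that this function is monotone.
3. A curved monotone boundary can make $T_m^*$ arbitrarily precise, whereas the variance of $T_m$ stays bounded below. ∎

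### 3.2 The averaged estimator

We first ask when averaging is at least as good as discarding stage 1. For real $\lambda$, let $T^{(\lambda)}=(1-\lambda)X_{\mathcal E,2}+\lambda T_{\mathcal E}$.

**Theorem 3.** *Fix $d\ge2$, the prevalences and $r$. For every $D\in\mathcal G$ and every $\boldsymbol\Delta$,*
$$
\operatorname{Var}(T^{(\lambda)})-\operatorname{Var}(T^*_{\mathcal E})\le\max\{1,(\lambda d-1)^2\}\,\{v^2-\operatorname{Var}(T^*_{\mathcal E})\}.
$$
*The ratio of the two variance differences tends to $(\lambda d-1)^2$ along a sequence of rules in $\mathcal D$. Hence $\operatorname{Var}(T^{(\lambda)})\le v^2$ holds for all $D\in\mathcal G$ and all $\boldsymbol\Delta$ if and only if $0\le\lambda\le2/d$. For $T_{\mathcal E}$ itself, this guarantee holds if and only if $d=2$.*

*Proof.* Each correction (1) acts as an orthogonal projection, as in the analysis of the Gibbs sampler (Liu et al., 1994). Averaging subtracts $d$ projection residuals at once, and these can nearly coincide. See Appendix A.3. ∎

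The rules used for Theorem 3 select $\mathcal E$ with small probability. The next theorem shows that large losses also occur for likely selections.

Fix $r$. For a class $\mathcal A$ and $0<\gamma\le1/2$, let $V_{\mathcal A}(d,\gamma)$ be the supremum of $\operatorname{Var}(T_{\mathcal E})/v^2$. The supremum is over designs with $|\mathcal E|=d$ and ratio $r$, rules in $\mathcal A$, and effects for which $\Pr_0(D=\mathcal E)\ge\gamma$. The symbol $\asymp$ means equality up to positive factors that depend only on $r$.

**Theorem 4.** *For $d\ge2$ and $0<\gamma\le1/2$,*
$$
V_{\mathcal M}(d,\gamma)\asymp\min\Big\{d,\sqrt{d\log(1/\gamma)}\Big\},
$$
*and*
$$
V_{\mathcal D}(d,\tfrac12)\asymp d^{1/2},\qquad V_{\mathcal C}(d,\tfrac12)\asymp d^{3/4},\qquad V_{\mathcal G}(d,\tfrac12)\asymp d.
$$
*All lower bounds hold with $\mathcal E=\mathcal K$ and equal prevalences. For large $d$, those for $\mathcal M$ and $\mathcal D$ are attained by threshold rules.*

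*Proof.* Appendices A.4 to A.6 contain the following steps.

1. We bound the squared corrections by a weighted form of the geometric influences of Keller et al. (2012). For convex regions this leads to Gaussian surface area.
2. Near the boundary of a threshold rule, all $d$ estimators correct for the same constraint, so their corrections add up.
3. We construct a polytope with a boundary layer of probability at least of order $d^{-1/4}$. Its normals have entries of mean zero but unbalanced signs, which stops the corrections from cancelling. ∎

Since $\operatorname{Var}(T^*_{\mathcal E})\le v^2$, the lower bounds also hold relative to the UMVCUE. For convex regions $\operatorname{Var}(T^*_{\mathcal E})\ge v^2/(1+r)$, as shown in Appendix A.2. The orders for $\mathcal D$ and $\mathcal C$ are therefore exact on that scale too.

The threshold examples persist outside $\mathcal D$. Suppose that every $X_{m,1}$ must also exceed a floor. As the floor tends to $-\infty$, the selection probability and $T_{\mathcal E}$ converge to those of the threshold rule, and Fatou's lemma preserves the lower bound.

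## 4 Worked Example

We return to the illustrative trial in Section 5 of Li et al. (2026a). It has two subpopulations of equal prevalence, $n_1=200$, $n_2=100$ and $\sigma=0.36$. Both subpopulations continued because their average stage 1 difference exceeded $\Delta_*=0.025$. Thus $r=2$, $v=0.072$ and $x_{\mathcal E}=0.057$. The common correction in (2) is
$$
0.072\sqrt{2/3}\;M(-1.089,\infty)\approx0.015.
$$

| Method | $\Delta_1$ | $\Delta_2$ | Average |
|---|---|---|---|
| MLE | 0.127 | −0.013 | 0.057 |
| Subgroup-wise estimator (1) | 0.124 | −0.031 | 0.046 |
| UMVCUE (2) | 0.112 | −0.028 | 0.042 |

*Table 1: Subpopulation estimates and their averages.*

The published subpopulation estimates average to 0.046, whereas the published UMVCUE for the full population is 0.042. An average of UMVCUEs is itself a UMVCUE, so this discrepancy already shows that the three cannot all be optimal. By Theorem 2, the variance of (1) given this selection exceeds that of (2) by up to 50%, depending on the true effects.

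## 5 Discussion

For rules in $\mathcal D$, formula (2) should replace (1). It is equally simple, has minimum variance, and averages to the optimal estimate for the selected population.

Outside $\mathcal D$, computing $T^*_{\mathcal E}$ generally requires a multivariate truncated normal mean. For monotone or convex regions there is a simpler option, which borrows the conditioning of Lee et al. (2016). Hold $W$ and all contrasts $X_{m,1}-X_{\mathcal E,1}$ fixed. Selection then confines $X_{\mathcal E,1}$ to an interval $(L,U)$, and the correction in (2) can be applied to $X_{\mathcal E}$. The result is a conditional expectation of $X_{\mathcal E,2}$, so it is unbiased with variance at most $v^2$. For other rules in $\mathcal G$, the estimator $T^{(2/d)}$ has the same guarantee.

Theorem 4 describes growth in $d$. We have not optimised its constants, and it does not imply a large loss with three or four subpopulations. Its extremal rules for $\mathcal C$ and $\mathcal G$ mark the limits of the method and are not proposed as trial designs. Unknown variances and non-normal outcomes are not covered.

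## A Appendix

### A.1 Standardisation and proof of Theorem 1

For $m\in\mathcal E$ put $a_m=\sqrt{w_m}$, so that $|a|=1$. Define
$$
\xi_m=\frac{\sqrt r\,a_m(X_{m,1}-\Delta_m)}v,\qquad \eta_m=\frac{a_m(X_{m,2}-\Delta_m)}v,\qquad \zeta=\sqrt r\,\xi+\eta,\qquad Z=\frac{\xi-\sqrt r\,\eta}{\sqrt{1+r}}.
$$
Under $\Pr_0$, the vectors $\xi$ and $\eta$ are independent and standard normal, as are $\zeta/\sqrt{1+r}$ and $Z$. Knowing $\zeta_m$ is equivalent to knowing $X_m$, and
$$
\xi=\frac{\sqrt r\,\zeta}{1+r}+\frac Z{\sqrt{1+r}},\qquad \eta=\frac\zeta{1+r}-\sqrt\theta\,Z.\tag{3}
$$

All our estimators are unbiased given $W$, so their variances are averages of variances given $W$. We therefore fix $W$ unless stated otherwise. Selection is then an event $\{\xi\in A\}$, and $\eta$ remains standard normal given this event.

Let $t_m=a_m(T_m-\Delta_m)/v$, and define $t_m^*$ likewise. Let $l_m$ and $u_m$ be the endpoints of the section of $A$ at $\xi_{-m}=(\xi_i)_{i\ne m}$. By (3),
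$$
t_m=\mathbb E[\eta_m\mid\zeta_m,\xi_{-m}]=\frac{\zeta_m}{1+r}-\sqrt\theta\,M_m,\qquad t_m^*=\mathbb E[\eta_m\mid\zeta]=\frac{\zeta_m}{1+r}-\sqrt\theta\,\mathbb E[Z_m\mid\zeta].\tag{4}
$$
Here $M_m=M(\alpha_m,\beta_m)$, where
$$
\alpha_m=\sqrt{1+r}\,l_m-\sqrt\theta\,\zeta_m=Z_m+\sqrt{1+r}\,(l_m-\xi_m),\tag{5}
$$
and $\beta_m$ is given by the same expressions with $u_m$ in place of $l_m$.

We use two standard facts. First, $M$ increases in both arguments, and the normal hazard $H(x)=M(x,\infty)$ is positive with $x\le H(x)\le1+x^+$. Second, a standard normal vector conditioned on a convex set has variance at most 1 in every direction (Brascamp and Lieb, 1976).

*Part (i).* Given $D=\mathcal E$, the mean differences, including $W$, form an exponential family with natural statistic $((X_i)_{i\in\mathcal E},W)$. The natural parameter is a coordinatewise rescaling of $\boldsymbol\Delta$ and ranges over $\mathbb R^k$. The statistic is therefore complete and sufficient, and the Lehmann–Scheffé theorem applies.

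*Part (ii).* Given $\zeta$, selection restricts only $\langle a,Z\rangle$, and it does so to the interval $(\alpha,\beta)$ appearing in (2). Hence $\mathbb E[Z\mid\zeta]=aM(\alpha,\beta)$, and (4) gives (2).

*Part (iii).* For a product region, $(\xi_m,\eta_m)$ is independent of the other coordinates after selection. Thus $t_m=t_m^*$.

Conversely, if $T_m$ is the UMVCUE, uniqueness gives $t_m(\zeta_m,\xi_{-m})=t_m^*(\zeta)$ almost surely. Let $B$ be the set of $\xi_{-m}$ whose section has positive length. The vector $(\zeta_m,\xi_{-m},\zeta_{-m})$ has a positive density on $\mathbb R\times B\times\mathbb R^{d-1}$. By Fubini's theorem, the continuous function $t_m(\cdot,\xi_{-m})$ is the same for almost every $\xi_{-m}\in B$.

This function determines the section. Indeed, $(\zeta_m-t_m)/\sqrt r=\mathbb E[\xi_m\mid\zeta_m,\xi_{-m}]$ tends to $l_m$ as $\zeta_m\to-\infty$ and to $u_m$ as $\zeta_m\to\infty$. The section is therefore almost everywhere constant on $B$. ∎

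### A.2 Proof of Theorem 2

**Convex regions.** By (3) and the law of total variance,
$$
\operatorname{Var}(t_m)=1-\theta\,\mathbb E\operatorname{Var}(Z_m\mid\zeta_m,\xi_{-m}),\qquad \operatorname{Var}(t_m^*)=1-\theta\,\mathbb E\operatorname{Var}(Z_m\mid\zeta).\tag{6}
$$
The Brascamp–Lieb bound gives $1/(1+r)\le\operatorname{Var}(t_m)\le1$ throughout $\mathcal G$. For convex $A$ it also gives $\operatorname{Var}(t_m^*)\ge1/(1+r)$, so the ratio is at most $1+r$. The same argument in direction $a$ gives $\operatorname{Var}(T^*_{\mathcal E})\ge v^2/(1+r)$.

**Slabs.** Let $A=\{\langle b,\xi\rangle\in I\}$, where $I$ is an interval, $|b|=1$ and $\omega=b_m^2\in(0,1)$. For $0<\tau<1$, take independent standard normal variables $N$ and $N'$, and put $S=\sqrt\tau N+\sqrt{1-\tau}\,N'$. Conditionally on $S\in I$, define
$$
\kappa(\tau)=\mathbb E\operatorname{Var}(N\mid N').
$$
Given $(\zeta_m,\xi_{-m})$, the random part of $\langle b,\xi\rangle$ is $b_mZ_m/\sqrt{1+r}$. Given $\zeta$, it is $\langle b,Z\rangle/\sqrt{1+r}$, and the component of $Z$ orthogonal to $b$ is unrestricted. So (6) becomes
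$$
\operatorname{Var}(t_m)=1-\theta\,\kappa\Big(\frac\omega{1+r}\Big),\qquad \operatorname{Var}(t_m^*)=\frac{1-\omega}{1+r}+\omega x,\qquad x=1-\theta\,\kappa\Big(\frac1{1+r}\Big).\tag{7}
$$

We claim that $\kappa$ is nonincreasing. Put $s=1/\tau$. Given $S$, the variable $N'/\sqrt\tau$ has law $N(\sqrt{s-1}\,S,1)$. For an observation of this form, with the law of $S$ fixed, Guo et al. (2011) show that the posterior variance $Q=\operatorname{Var}(S\mid N')$ satisfies $\frac{\mathrm d}{\mathrm ds}\mathbb EQ=-\mathbb E[Q^2]$. Here $\kappa(1/s)=s\,\mathbb EQ$, and $Q\le1/s$ by the Brascamp–Lieb bound. Hence
$$
\frac{\mathrm d}{\mathrm ds}\kappa(1/s)=\mathbb E[Q(1-sQ)]\ge0,
$$
which proves the claim.

It follows that $\operatorname{Var}(t_m)\le x\le1$, and therefore
$$
\frac{\operatorname{Var}(t_m)}{\operatorname{Var}(t^*_m)}\le\frac{x}{(1-\omega)/(1+r)+\omega x}\le\frac{1+r}{1+r\omega}.
$$
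If $I=(z,\infty)$ and $z\to\infty$, then $\kappa(\tau)\le\operatorname{Var}(S\mid S>z)/\tau\to0$. By (7), the ratio tends to $(1+r)/(1+r\omega)$. Taking $b=a$ settles class $\mathcal D$, and letting $\omega\to0$ settles class $\mathcal C$.

**Monotone regions.** We may take $d=2$ and $m=1$, leaving any other coordinates unrestricted. For $K>0$, let $\delta(x)$ be the distance from $x$ to $[0,K]$, and put $g(x)=\{x^2-\delta(x)^2\}/2$. This function is nondecreasing, so
$$
A_z=\{\xi_2>z-g(\xi_1)/z\}
$$
is monotone for $z>0$. Given selection, $(\xi_1,z(\xi_2-z))$ has density proportional to
$$
\phi(x)\,e^{-y-y^2/(2z^2)}\,\mathbf 1\{y>-g(x)\}.
$$
As $z\to\infty$, this increases to an integrable function whose $x$-marginal is proportional to $e^{-\delta(x)^2/2}$. Thus $(\xi_1,\xi_2-z)$ converges weakly to $(Y,0)$, where $Y$ has that marginal law.

The density of $\zeta$ is $f(y)=\mathbb E\,\phi_2(y-\sqrt r\xi)$, where $\phi_d$ denotes the standard normal density on $\mathbb R^d$. Since $t_1^*=-\partial_1f(\zeta)/f(\zeta)$,
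$$
\operatorname{Var}(t_1^*)=\int\frac{(\partial_1f)^2}{f}.
$$
This integral is unchanged by translating $\xi$. It is also continuous under weak convergence of the law of $\xi$. To see this, note that by Cauchy–Schwarz the integrand is at most $\mathbb E[(y_1-\sqrt r\xi_1)^2\phi_2(y-\sqrt r\xi)]$. Both the integrand and this bound converge pointwise, and the bound integrates to 1 for every law. Generalised dominated convergence therefore applies.

Hence $\operatorname{Var}(t_1^*)$ tends to the Fisher information for location of $\sqrt r\,Y+\eta_1$. Independent noise cannot increase Fisher information, so the limit is at most
$$
\frac{\mathbb E[\delta(Y)^2]}r=\frac{\sqrt{2\pi}}{r(K+\sqrt{2\pi})}.
$$
This tends to zero as $K\to\infty$, while $\operatorname{Var}(t_1)\ge1/(1+r)$. ∎

### A.3 Proof of Theorem 3

Fix $\zeta$, and work in $L^2$ of the conditional law of $Z$. Let $P_m$ be conditional expectation given $Z_{-m}$, and put $\mathcal L=\sum_m(\mathrm{Id}-P_m)$. As a sum of $d$ orthogonal projections, $\mathcal L$ is self-adjoint with spectrum in $[0,d]$. It annihilates constants.

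Let $F=\langle a,Z\rangle$. Since $P_mZ_m=M_m$, we have $F-P_mF=a_m(Z_m-M_m)$. Summing gives $\sum_ma_mM_m=F-\mathcal LF$. By (3) and (4),
$$
T^{(\lambda)}-T^*_{\mathcal E}=-v\sqrt\theta\,(\mathrm{Id}-\lambda\mathcal L)(F-\mathbb E[F\mid\zeta]).\tag{8}
$$
The left side has mean zero given $\zeta$, so its second moment is $\operatorname{Var}(T^{(\lambda)})-\operatorname{Var}(T^*_{\mathcal E})$. The operator in (8) has norm at most $\max\{1,|\lambda d-1|\}$. Comparing with $\lambda=0$ and averaging over $\zeta$ proves the inequality.

For sharpness, let $S=\langle a,\xi\rangle$ and $A=\{|S|<\varepsilon\}$. By (3), the right side of (8) equals $-v\sqrt r$ times
$$
(1-\lambda d)S+\lambda\sum_mP_mS-\mathbb E[S\mid\zeta].
$$
Each of $P_mS$ and $\mathbb E[S\mid\zeta]$ is the mean of a law $N(\mu,\tau)$ truncated to $(-\varepsilon,\varepsilon)$. Here $\tau>0$ is fixed, and $\mu$ is linear in $(\xi,\eta)$ with bounded conditional second moment. The truncated mean vanishes at $\mu=0$. Its derivative in $\mu$ is the truncated variance divided by $\tau$, which is at most $\varepsilon^2/\tau$.

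These terms are therefore $O(\varepsilon^2)$ in $L^2$, whereas $\mathbb E[S^2]\sim\varepsilon^2/3$. The ratio of the variance differences tends to $(\lambda d-1)^2$ as $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4: upper bounds

From now on, $c$ and $C$ denote positive constants depending only on $r$. Put $\ell=\log(1/\gamma)$ and $G=\sum_ma_mM_m$. By (4),
$$
\frac{T_{\mathcal E}-\Delta_{\mathcal E}}v=\frac{\langle a,\zeta\rangle}{1+r}-\sqrt\theta\,G.\tag{9}
$$
With $W$ random, Jensen's inequality gives, for any variable $Y$,
$$
\mathbb EY\le\log\mathbb E_0e^Y+\ell.\tag{10}
$$
Taking $Y=\langle a,\zeta\rangle^2/\{4(1+r)\}$ shows that the first term in (9) has second moment at most $4(\log\sqrt2+\ell)\le6\ell$.

**Class $\mathcal G$.** Since $\operatorname{Var}(t_m)\le1$, we have $\operatorname{Var}(T_{\mathcal E})/v^2\le(\sum_ma_m)^2\le d$.

**A boundary bound.** Considering the two signs of $M(\alpha,\beta)$ separately gives
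$$
M(\alpha,\beta)^2\{\Phi(\beta)-\Phi(\alpha)\}=M(\alpha,\beta)\{\phi(\alpha)-\phi(\beta)\}\le\phi(\alpha)H(\alpha)+\phi(\beta)H(-\beta).
$$
Under $\Pr_0$, given $\xi_{-m}$, the variable $\alpha_m$ has law $N(\sqrt{1+r}\,l_m,r)$. Multiplying the two normal densities gives, with $N$ standard normal,
$$
\mathbb E_0[\phi(\alpha_m)H(\alpha_m)\mid\xi_{-m}]=\frac{\phi(l_m)}{\sqrt{1+r}}\;\mathbb E_N H\Big(\frac{l_m}{\sqrt{1+r}}+\sqrt\theta N\Big)\le2(1+l_m^+)\phi(l_m).
$$
The upper endpoint is treated symmetrically. The probability of selection given $(\zeta_m,\xi_{-m})$ is $\Phi(\beta_m)-\Phi(\alpha_m)$, and $G^2\le\sum_mM_m^2$. Hence
$$
\mathbb E_0[G^2\mathbf 1_A]\le2\sum_m\mathbb E_0\big[(1+l_m^+)\phi(l_m)+(1+u_m^-)\phi(u_m)\big].\tag{11}
$$
Infinite endpoints and sections of length zero contribute nothing.

**Class $\mathcal M$.** Here $u_m=\infty$. The function $\chi(x)=x+(x^2-1)\mathbf 1\{x>0\}$ satisfies $\int_l^\infty\chi\phi=(1+l^+)\phi(l)$. Averaging (11) over $W$ therefore gives $\mathbb E[G^2]\le2\,\mathbb E\sum_m\chi(\xi_m)$.

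Under $\Pr_0$, $\chi(\xi_m)$ has mean zero and $\mathbb E_0e^{|\chi(\xi_m)|/3}<\infty$. So $\log\mathbb E_0e^{s\chi(\xi_m)}\le Cs^2$ for $0<s\le1/4$, and (10) yields
$$
\mathbb E[G^2]\le Cds+2\ell/s.
$$
If $\ell\le d$, take $s=\frac14\sqrt{\ell/d}$. Then (9) gives $\operatorname{Var}(T_{\mathcal E})/v^2\le C\sqrt{d\ell}$. If $\ell>d$, use the bound for $\mathcal G$.

**Classes $\mathcal C$ and $\mathcal D$.** Let $n(x)$ be the unit normal to $\partial A$, and let $\Gamma(A)=\int_{\partial A}\phi_d$. Projecting $\partial A$ along each coordinate bounds the sum in (11) by
$$
\int_{\partial A}\sum_m|n_m(x)|(1+|x_m|)\phi_d(x)\le\int_{\partial A}(\sqrt d+|x|)\phi_d(x).
$$
Let $s^2=1-1/d$. Since $1+y\le2e^{y^2/2}$, the last integrand is at most $2\sqrt d\,\phi_d(sx)$. The integral is therefore at most
$$
2\sqrt d\,s^{-(d-1)}\Gamma(sA)\le2\sqrt{ed}\;\Gamma(sA).
$$
Ball (1993) proved that $\Gamma\le4d^{1/4}$ for all convex bodies in $\mathbb R^d$, and this extends to unbounded convex sets by truncation. For slabs, $\Gamma\le1$. Average over $W$, divide by $\Pr_0(D=\mathcal E)\ge1/2$, and use (9). This gives the bounds $Cd^{3/4}$ and $Cd^{1/2}$. ∎

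### A.5 Proof of Theorem 4: lower bounds for $\mathcal M$, $\mathcal D$ and $\mathcal G$

Take $\mathcal E=\mathcal K$, $\boldsymbol\Delta=0$ and $a_m=d^{-1/2}$. We may assume that $d$ is large, because the rule that always continues lies in every class and has $\operatorname{Var}(T_{\mathcal E})/v^2=1/(1+r)$.

Suppose that $|\sum_mM_m|\ge c_1d$ with conditional probability at least $q$. Then (9) and the inequality $(x+y)^2\ge x^2/2-y^2$ give
$$
\operatorname{Var}(T_{\mathcal E})/v^2\ge\tfrac12\theta c_1^2\,dq-6\ell.\tag{12}
$$

**Threshold rules.** Choose $z\ge0$ with $1-\Phi(z)=\gamma$. Put $S=\sum_m\xi_m-z\sqrt d$ and $A=\{S>0\}$. By (5),
$$
M_m=H(Z_m-\sqrt{1+r}\,S)>0.
$$
If $S\le1$ and at least $d/4$ of the $Z_m$ are positive, then $\sum_mM_m\ge H(-\sqrt{1+r})\,d/4$. By Hoeffding's inequality, the second condition fails with unconditional probability at most $e^{-d/8}$.

Since $H$ is increasing, $\Pr(S\le1)\ge1-e^{-H(z)/\sqrt d}$. Also
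$$
\ell=\log2+\int_0^zH\le\log 2+H(z)^2\le3H(z)^2.
$$
For $\ell\le d/16$ we may therefore take
$$
q=1-e^{-\sqrt{\ell/(3d)}}-e^{\ell-d/8}\ge c\sqrt{\ell/d}.
$$
By (12), there is $c_2>0$ such that the variance ratio is at least $c\sqrt{d\ell}$ whenever $\ell\le c_2d$. For larger $\ell$, the threshold rule with selection probability $e^{-c_2d}$ is allowed and gives $cd$. This settles $\mathcal M$ and $\mathcal D$.

**Class $\mathcal G$.** Let $J$ be the number of positive coordinates of $\xi$, and let $A=\{J\not\equiv0\pmod3\}$. Every coordinate section is a half-line or $\mathbb R$, and each residue of $J$ has unconditional probability tending to $1/3$.

When $J\equiv1$, the section is $(0,\infty)$ for each positive coordinate and $\mathbb R$ for the others. In that case
$$
\sum_mM_m=\sum_m\mathbf 1\{\xi_m>0\}\,H(-\sqrt\theta\,\zeta_m).
$$
Under $\Pr_0$, the right side is a sum of independent, identically distributed terms with finite positive mean. By the law of large numbers, (12) applies with $q=1/3$ and gives $cd$. ∎

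### A.6 Proof of Theorem 4: lower bound for $\mathcal C$

We keep the setting of Appendix A.5 and put $h=d^{-1/4}$ and $\rho=2d^{3/4}$. Let $\nu_1,\dots,\nu_N$ be random vectors in $\mathbb R^d$, independent of the data. Their entries are independent, equal to $1$ with probability $2/3$ and to $-2$ with probability $1/3$. The number $N$ is chosen in Step 2. Define
$$
s_j=\rho-\langle\nu_j,\xi\rangle,\qquad A=\{\xi: s_j>0\text{ for all }j\}.
$$
In this subsection $\Pr_0$ also averages over the $\nu_j$. For a constant $K$, let
$$
B=\Big\{x:\ \tfrac d2\le\sum_mx_m^2\le d+K\sqrt d,\quad\Big|\sum_mx_m^3\Big|\le Kd^{3/4},\quad\sum_mx_m^4\le Kd\Big\}.
$$

**Step 1: the probability of lying near one face.** We show that, for a suitable absolute constant $K$, all large $d$ and $0<\varepsilon\le1$,
$$
\Pr\nolimits_0(\xi\in B)\ge\tfrac78,\qquad \Pr\nolimits_0(\xi\in B,\ 0<s_1<\varepsilon)\ge c\,\varepsilon\,d^{-1/2}e^{-\sqrt d}.\tag{13}
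$$
The first bound follows from Chebyshev's inequality.

For the second, condition on $\nu_1=\nu$ with $2d\le|\nu|^2\le4d$. By the central limit theorem, this event has probability tending to $1/2$. At any $y\in(\rho-1,\rho)$, the density of $\langle\nu,\xi\rangle$ is at least $(8\pi d)^{-1/2}e^{-\sqrt d}$. Given $\langle\nu,\xi\rangle=y$, the vector $\xi$ is distributed as
$$
\xi'+\frac{y-\langle\nu,\xi'\rangle}{|\nu|^2}\,\nu,
$$
where $\xi'$ is standard normal.

With probability tending to one, $|\langle\nu,\xi'\rangle|\le\rho$. In that case each coordinate of $\xi'$ moves by at most $4h$. The sum of squares changes by $(y^2-\langle\nu,\xi'\rangle^2)/|\nu|^2$, which is at most $2\sqrt d$ in absolute value. The sum of cubes changes by at most $Ch\sum_m(1+\xi_m'^2)$, and the new sum of fourth powers is at most $C\sum_m(1+\xi_m'^4)$. By Chebyshev's inequality for $\xi'$, the conditional probability of $B$ is at least $1/2$ for large $K$, uniformly in $\nu$ and $y$. This proves (13).

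**Step 2: the other faces are far away.** We show that
$$
\Pr\nolimits_0(\langle\nu_1,x\rangle\ge\rho-1/h)\le C_0\,h\,e^{-\sqrt d}\qquad(x\in B).\tag{14}
$$
The cumulant generating function $\psi$ of one entry has a bounded fourth derivative, so $\psi(u)\le u^2-u^3/3+Cu^4$ for all $u$. Thus $\sum_m\psi(hx_m)\le\sqrt d+C$ on $B$.

Tilt the law of $\nu_1$ by $e^{h\langle\nu_1,x\rangle}$. The entries stay independent. Since $|hx_m|\le K^{1/4}$, the tilted variance of $\langle\nu_1,x\rangle$ is at least $cd$. The third absolute central moments of its terms sum to at most $27\sum_m|x_m|^3\le Cd$. By the Berry–Esseen theorem, every interval of length one has tilted probability at most $Cd^{-1/2}$. Undoing the tilt and using $h\rho=2\sqrt d$ bounds the left side of (14) by
$$
Cd^{-1/2}e^{\sqrt d}\sum_{i\ge0}e^{-h(\rho-1/h+i)}\le Cd^{-1/2}h^{-1}e^{-\sqrt d}=Che^{-\sqrt d}.
$$

Now take $N=\lfloor e^{\sqrt d}/(8C_0h)\rfloor$ and consider the disjoint events
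$$
F_j=\{\xi\in B,\ 0<s_j<\varepsilon,\ s_i>1/h\text{ for all }i\ne j\}.
$$
Given $\xi\in B$ and $\nu_j$, the last condition has probability at least $7/8$, by (14) and a union bound. With (13), this gives
$$
\Pr\nolimits_0\Big(\bigcup_jF_j\Big)\ge cN\varepsilon\,d^{-1/2}e^{-\sqrt d}\ge c\,\varepsilon h.\tag{15}
$$

**Step 3: the corrections do not cancel.** Suppose that $F_j$ occurs and $\nu_{jm}=1$. Then $u_m-\xi_m<\varepsilon$. Lowering $\xi_m$ increases $s_j$ and reduces each other $s_i$ at rate at most 2, so $\xi_m-l_m\ge1/(2h)$. For every coordinate we also have $\alpha_m\le Z_m$. For fixed $\varepsilon$ and large $d$, (5) and the monotonicity of $M$ therefore give $M_m\le Y_{jm}$ on $F_j$, where
$$
Y_{jm}=\begin{cases}M(Z_m-1/\varepsilon,\ Z_m+\varepsilon\sqrt{1+r})&\text{if }\nu_{jm}=1,\\ H(Z_m)&\text{if }\nu_{jm}=-2.\end{cases}
$$
Under $\Pr_0$, for each $j$, the $Y_{jm}$ are independent and identically distributed, with a law that does not depend on $d$. As $\varepsilon\downarrow0$, the first expression decreases to $-H(-Z_m)$. Hence
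$$
\mathbb E_0Y_{jm}\to\big(-\tfrac23+\tfrac13\big)\,\mathbb E_0H(Z_m)<0.
$$
Fix $\varepsilon$, depending only on $r$, so that $\mathbb E_0Y_{jm}=-2c_1<0$. Since $|Y_{jm}|\le|Z_m|+C$, Chernoff's bound gives
$$
\Pr\nolimits_0\Big(\sum_mY_{jm}>-c_1d\text{ for some }j\Big)\le Ne^{-cd}=o(h).\tag{16}
$$

**Step 4: the polytope has probability at least one half.** Let $g_j=\Pr_0(\xi\in B,\ s_j\le0\mid\nu_j)$. These variables are independent, and their means sum to at most $1/8$ by (14). Since $|\nu_j|^2\le4d$, each is at most $e^{-\rho^2/(8d)}=e^{-\sqrt d/2}$. Their sum thus has variance at most $e^{-\sqrt d/2}/8$, and it exceeds $3/8$ with probability $o(h)$. Outside that event,
$$
\Pr\nolimits_0(\xi\in A\mid\nu_1,\dots,\nu_N)\ge\tfrac78-\tfrac38=\tfrac12.\tag{17}
$$

By (15) and (16), with probability at least $ch$ we have simultaneously (17), $\xi\in A$ and $\sum_mM_m\le-c_1d$. Some realisation of $\nu_1,\dots,\nu_N$ therefore gives a fixed convex region of probability at least $1/2$ for which (12) applies with $q=ch$. For this region,
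$$
\operatorname{Var}(T_{\mathcal E})/v^2\ge c\,dh-C=c\,d^{3/4}-C.
$$
This completes the proof of Theorem 4. ∎
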